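\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{Thm}{Theorem}
\newtheorem{Lmm}{Lemma}
\newtheorem{Dfn}{Definition}
\newtheorem{Crl}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Ex}{{\rm E}}
\newcommand{\id}{{\rm id}}
\newcommand{\PA}{{\rm PA}}
\newcommand{\DC}{{\rm DC}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\sC}{{\mathsf C}}

\begin{document}

\title{Limits of the equivalence of privacy amplification, error correction, and data compression: The cost of adding a nonlinear hash function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the presence of quantum side information, privacy amplification (PA) with a linear hash function is known to be equivalent to error correction and to data compression with the dual function. We determine how far this equivalence extends when a balanced nonlinear function $f$ is added to the linear ones and the string to be hashed is uniformly distributed. The dual functions and the correspondence of states may be redesigned freely, provided that syndromes are admissible as side information. We show that an exact equivalence exists only if $f$ is linear up to a relabeling of its outputs. When performance is measured by the von Neumann entropy, the smallest possible error of the equivalence equals, up to absolute multiplicative and additive constants, the least entropy of a partition of the inputs into pieces on each of which $f$ is a relabeled linear function. The lower bound combines a spectral bound on quantum common information with the polynomial Freiman--Ruzsa theorem. As applications, we give explicit quadratic functions on $n$ bits whose error is $\Omega(n)$, and a necessary condition for a fixed hash function to be proved secure by phase error correction.
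\end{abstract}

\section{Introduction}

Privacy amplification (PA) hashes a partly leaked string into a secret key \cite{Renner}. Error correction (EC) and data compression (DC) recover a string from its syndrome. Tsurumaru \cite{Tsurumaru}, extending a result of Renes \cite{Renes18}, showed that these three algorithms are equivalent when the eavesdropper and the decoder hold quantum side information. Each hash function has a dual syndrome function, each input state of one algorithm has a counterpart for the others, and the security index of PA equals the failure probability of EC and DC.

That theorem assumes that the hash functions are linear. The security of universal hashing needs no such assumption, so it is natural to suspect that linearity is only a convenience of the proof. In this paper we show that it is essential, and we determine the price of giving it up.

We add one function $f$ to the set of linear functions, and ask whether the enlarged set still admits an equivalence. We assume that $f$ is balanced and that the string to be hashed is uniformly distributed, while the eavesdropper's information about it is arbitrary. On the side of DC we allow any finite alphabet, any syndrome functions, and any correspondence of states. The only requirement is that a syndrome may be handed to the decoder as part of its side information. In particular, we do not assume that the correspondence comes from a purification or from a pair of conjugate bases.

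There are two main results.

First, with the one-shot indices of Ref.~\cite{Tsurumaru}, an exact equivalence exists if and only if $f$ is linear up to a relabeling of its outputs (Theorem \ref{thm:exact}).

Second, we consider approximate equivalences for the von Neumann indices suggested in the outlook of Ref.~\cite{Tsurumaru}. Let $\lambda(f)$ be the least entropy of a partition of the inputs into pieces on each of which $f$ is a relabeled linear function. We show that the smallest possible error $\Delta$, in bits, satisfies
\begin{equation}
c_1\lambda(f)-c_2\le\Delta\le\lambda(f)
\end{equation}
for every such $f$, with absolute constants $c_1,c_2>0$ (Theorem \ref{thm:main}). Thus the equivalence extends with bounded error precisely to the functions that become linear after a bounded average amount of advice.

We give two applications. The first is to explicit functions. Simple quadratic functions on $n$ bits force an error $\Omega(n)$. There is also a function for which the correspondence of Ref.~\cite{Tsurumaru} has error $\Omega(n)$, while ours has error at most one bit. The second application is to the phase error correction (PEC) approach to quantum key distribution \cite{SP,Koashi}. If correcting phase errors with a fixed syndrome function certifies a fixed $f$ against every attack, and the two lengths add up to nearly $n$, then $f$ must agree with a relabeled linear function on a substantial fraction of its inputs (Theorem \ref{thm:pec} and Corollary \ref{crl:pec}).

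Our results are related to earlier work in the following way.

The duality of PA and DC for linear functions was developed in Refs.~\cite{RB,Renes11,Renes18,Tsurumaru}. Renes \cite{Renes18} proved it for a wide class of entropies, including the von Neumann entropy. Goodarzi, Bao and Tomamichel \cite{GBT} recently showed that, within a three-parameter family, the pairing of dual entropies is rigid. Our question concerns the functions instead, and we know of no earlier converse of this type.

The obstruction we use is common information in the sense of G\'acs and K\"orner \cite{GK}. Classical common information can be bounded by counting four-cycles \cite{CMRSV} or by spectral methods; see Matveev and Romashchenko \cite{MR} for recent results. We need a bound for common information held in a quantum system (Lemma \ref{lmm:spectral}). Its proof starts from Lieb's triple matrix inequality, as does the Lieb--Ruskai proof of strong subadditivity \cite{Lieb,LR}, and then uses interpolation of Schatten norms. We pass from four-cycles to linear structure by the Balog--Szemer\'edi--Gowers theorem and the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite{GGMT}. That route is familiar from linearity testing \cite{Sam}.

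\section{Notation}

\subsection{Hash functions}
Let $\cZ=\mathbb F_2^n$ and $N=2^n$. By a \emph{hash function} we always mean a balanced map $h:\cZ\to\{0,1\}^{m_h}$ with $0\le m_h\le n$; that is, every fiber $h^{-1}(b)$ has $2^{n-m_h}$ elements. The set of linear hash functions is $\cL$. It contains the identity $\id$. For $h\in\cL$, the dual $h^\perp$ is a linear hash function with kernel $(\ker h)^\perp$. A \emph{relabeled linear function} has the form $\pi\circ h$, where $h\in\cL$ and $\pi$ is a permutation of $\{0,1\}^{m_h}$.

The letter $f$ denotes the hash function under study. We write $m=m_f$, $M=2^m$, and $L=N/M$.

\subsection{Entropies and norms}
All Hilbert spaces have finite dimension, all states are normalized, and $\log$ has base two. The symbols $H$ and $I$ denote the von Neumann entropy and the mutual information. The Schatten $p$-norm is $\|\cdot\|_p$, and the fidelity is $F(\rho,\omega)=\|\sqrt\rho\sqrt\omega\|_1$. An average $\Ex_z$ is uniform over the range of $z$.

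\section{Algorithms to be considered}

\subsection{Privacy amplification}
Alice holds a classical string $Z\in\cZ$ and Eve holds a quantum system $E$. Alice outputs $h(Z)$. We use two security indices,
\begin{align}
Q^{\PA,h}(\rho)&:=1-\max_\omega F\big(\rho_{h(Z)E},\,2^{-m_h}\mathbb I\otimes\omega_E\big)^2,\\
R^{\PA,h}(\rho)&:=m_h-H(h(Z)|E)_\rho,
\end{align}
where $\omega$ ranges over states. The first is the index of Refs.~\cite{KRS,Tsurumaru}. The second is the number of bits per copy by which many independent copies of $h(Z)$ must be shortened further in order to become secure \cite{Renner}.

A \emph{PA input} is a state with uniform $Z$,
\begin{equation}
\rho_{ZE}=\Ex_z\ket z\bra z\otimes\rho_z,
\end{equation}
where $E$ and the states $\rho_z$ are arbitrary. Let $\rho_{h,b}$ be the average of $\rho_z$ over $h^{-1}(b)$. For a PA input,
\begin{equation}
1-Q^{\PA,h}(\rho)=\max_\omega\big(\Ex_bF(\rho_{h,b},\omega)\big)^2,\qquad R^{\PA,h}(\rho)=I(h(Z);E).
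\label{eq:uniform}
\end{equation}

\subsection{Data compression and error correction}
A \emph{DC input} is a classical-quantum state $\sigma_{XB}$. The decoder receives $B$ and a syndrome $g(X)$, and tries to recover $X$. The two indices are
\begin{equation}
Q^{\DC,g}(\sigma):=1-p_{\rm guess}(X|B,g(X)),\qquad R^{\DC,g}(\sigma):=H(X|B,g(X)),
\end{equation}
where $p_{\rm guess}$ is the success probability of the best measurement. The second index is the number of additional syndrome bits per copy needed to decode many independent copies \cite{DW}.

EC as defined in Ref.~\cite{Tsurumaru} is the case where $X$ is the error pattern and $g$ is the syndrome function of a linear code. Lower bounds for DC with general $g$ therefore cover EC, and we speak only of DC from now on.

\subsection{The known equivalence for linear functions}
Let $\rho=\sum_zp_z\ket z\bra z\otimes\rho_z$ with any distribution $p$, and let $\ket{\varphi_z}_{B_2E}$ purify $\rho_z$. The procedure $T$ of Ref.~\cite{Tsurumaru} can be written as
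\begin{equation}
\ket{\psi_x}:=\sum_z\sqrt{p_z}(-1)^{x\cdot z}\ket z_{B_1}\ket{\varphi_z}_{B_2E},\qquad
T(\rho):=\Ex_{x\in\cZ}\ket x\bra x\otimes\Tr_E\ket{\psi_x}\bra{\psi_x},
\label{eq:T}
\end{equation}
with $B=B_1B_2$. Exchanging the roles of $(Z,E)$ and $(X,B)$ defines $T(\sigma)$. The classical variable in an output of $T$ is always uniform.

\begin{Lmm}[\cite{Renes18,Tsurumaru}]
\label{lmm:linear}
If $\sigma=T(\rho)$ or $\rho=T(\sigma)$, then every $h\in\cL$ satisfies
\begin{equation}
Q^{\PA,h}(\rho)=Q^{\DC,h^\perp}(\sigma),\qquad R^{\PA,h}(\rho)=R^{\DC,h^\perp}(\sigma).
\end{equation}
\end{Lmm}
The first identity is contained in Theorem 1 of Ref.~\cite{Tsurumaru}. We recall a proof of the second in Appendix \ref{app:upper}.

\section{Main results}

\subsection{Definition of the equivalence}

\begin{Dfn}[Dual system]
\label{dfn:system}
A \emph{dual system} for a set $\cH$ of hash functions consists of a finite alphabet $\mathcal X$, a function $g_h$ on $\mathcal X$ for each $h\in\cH$, and a class $\cD$ of DC inputs on $\mathcal X$. We require $\cD$ to be closed under appending any of the syndromes $g_h(X)$ to $B$.

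Let $J$ be $Q$ or $R$. The system has \emph{$J$-error at most $\Delta$} if every PA input $\rho$ has a counterpart $\sigma\in\cD$, and every $\sigma\in\cD$ has a counterpart PA input $\rho$, where being counterparts means that
\begin{equation}
\big|J^{\PA,h}(\rho)-J^{\DC,g_h}(\sigma)\big|\le\Delta\qquad\text{for all }h\in\cH .
\end{equation}
We write $\Delta(\cH)$ for the infimum of the $R$-errors of all dual systems for $\cH$.
\end{Dfn}

The closure requirement holds for the class of all DC inputs, and for the class of all DC inputs with a prescribed distribution of $X$. Some such requirement is needed. Without it one could give each $h$ its own coordinate of $X$, let $g_h$ reveal the other coordinates, and admit only those states that imitate a PA input coordinate by coordinate.

By Lemma \ref{lmm:linear}, the set $\cL$ has a dual system with zero error for both indices: take $g_h=h^\perp$ and all DC inputs with $X$ uniform on $\cZ$. Any extension of that lemma to nonlinear functions that keeps the procedure $T$ gives a dual system in the same way, so our lower bounds apply to it.

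\subsection{Exact equivalence}

\begin{Thm}
\label{thm:exact}
Let $f$ be a hash function. The set $\cL\cup\{f\}$ has a dual system with $Q$-error zero if and only if $f$ is a relabeled linear function.
\end{Thm}
The proof is in Appendix \ref{app:exact}.

\subsection{Approximate equivalence}

\begin{Dfn}[Linear pieces]
A \emph{linear piece} of $f$ is a subset of $\cZ$ on which $f$ coincides with some relabeled linear function with $m$ output bits. We put
\begin{equation}
\lambda(f):=\min\sum_i\frac{|P_i|}N\log\frac N{|P_i|},
\end{equation}
where the minimum is over partitions $\{P_i\}$ of $\cZ$ into linear pieces of $f$.
\end{Dfn}

The pieces may have any shape, and each may use its own linear function and relabeling. We always have $\lambda(f)\le\min\{m,n-m\}$. To see this, fix $h\in\cL$ with $m$ output bits. The level sets of $f+h$ form at most $M$ linear pieces. Also, the bipartite multigraph with edges $(f(z),h(z))$ is $L$-regular, so it splits into $L$ perfect matchings, and each of them is a linear piece.

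\begin{Thm}
\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that, for every $n$ and every hash function $f$,
\begin{equation}
c_1\lambda(f)-c_2\le\Delta(\cL\cup\{f\})\le\lambda(f).
\end{equation}
Moreover, there is a single $h\in\cL$ for which $\Delta(\{\id,f,h\})\ge c_1\lambda(f)-c_2$.
\end{Thm}
The lower bound is proved in Appendix \ref{app:lower}, and the upper bound in Appendix \ref{app:upper}.

\subsection{Ingredients of the lower bound}
We state four lemmas here because they are also used in the applications. Their proofs are in Appendix \ref{app:lower}.

\subsubsection{An equivalence produces common information}
A decoder can be given two syndromes at once. The counterpart of this state is an eavesdropper who knows the information shared by the two hash values, and little else.

\begin{Lmm}
\label{lmm:common}
Suppose that $\{\id,f,h\}$ has a dual system with $R$-error at most $\Delta$. Then there are a PA input and a number $\beta\ge I(f(Z);h(Z))-3\Delta$ such that
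\begin{equation}
I(f(Z);E)\ge\beta-\Delta,\qquad I(h(Z);E)\ge\beta-\Delta,\qquad I(Z;E)\le\beta+\Delta .
\end{equation}
\end{Lmm}

\subsubsection{Common information requires four-cycles}
For hash functions $f,h$ and a weight $w:\cZ\to\mathbb R$, define the matrix
\begin{equation}
\sC[w]_{ab}:=\frac{2^{(m+m_h)/2}}N\sum_{z:\,f(z)=a,\ h(z)=b}w(z).
\end{equation}
The number $\|\sC[w]\|_4^4$ is a normalized, weighted count of closed walks of length four in the bipartite multigraph with edges $(f(z),h(z))$.

\begin{Lmm}[Spectral bound on quantum common information]
\label{lmm:spectral}
For every PA input and every strictly positive weight $w$,
\begin{equation}
\tfrac58\big[I(f(Z);E)+I(h(Z);E)\big]-I(Z;E)+\Ex_z\log w(z)\le\log\|\sC[w]\|_4 .
\label{eq:spectral}
\end{equation}
\end{Lmm}
The bound does not depend on the dimension of $E$. It is an equality for $h=f$, $E=f(Z)$ and $w=1$. Substituting the state of Lemma \ref{lmm:common} and multiplying by four gives the following.

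\begin{Crl}
\label{crl:key}
For all hash functions $f,h$ and every strictly positive weight $w$,
\begin{equation}
12\,\Delta(\{\id,f,h\})\ge I(f(Z);h(Z))+4\,\Ex_z\log w(z)-\log\|\sC[w]\|_4^4 .
\end{equation}
\end{Crl}

\subsubsection{Four-cycles require linear pieces}
For $\Omega\subset\cZ$ define the collision profile and the energy of $f$ on $\Omega$ by
\begin{equation}
p_\Omega(u):=\frac1N\#\{z:\ z,z+u\in\Omega,\ f(z)=f(z+u)\},\qquad
\cE(\Omega):=\frac1L\sum_up_\Omega(u)^2 .
\end{equation}
Since $p_\Omega\le1$ and $\sum_up_\Omega(u)\le L$, we have $\cE(\Omega)\le1$.

\begin{Lmm}
\label{lmm:count}
Let $m\ge1$ and $t=\lfloor m/2\rfloor$. Let $h\in\cL$ have a uniformly random kernel of dimension $t$. Then $I(f(Z);h(Z))\ge m-t$ for every value of $h$, and every $\Omega\subset\cZ$ satisfies
\begin{equation}
\Ex_h\|\sC[1_\Omega]\|_4^4\le2^{m-t}\big(\cE(\Omega)+2^{2-m/2}\big).
\end{equation}
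\end{Lmm}

\begin{Lmm}
\label{lmm:inverse}
There is an absolute constant $\kappa\ge2$ such that every $\Omega\subset\cZ$ contains a linear piece of $f$ of size at least $(\cE(\Omega)/2)^\kappa N$.
\end{Lmm}

With $w=1$, these lemmas produce one large linear piece. To control a whole partition, we will let $w$ grow on the inputs that a greedy procedure covers only by small pieces.

\section{Application 1: Explicit nonlinear functions}

The three examples in this section have explicit constants and do not use Lemma \ref{lmm:inverse}.

\subsection{The truncated cube}
\label{sec:cube}
Let $n$ be odd and identify $\cZ$ with the field $\mathbb F_{2^n}$, so that $z\mapsto z^3$ is a permutation. Let $f(z)=h_0(z^3)$, where $h_0\in\cL$ has $m\ge1$ output bits. For $u\ne0$, the difference $(z+u)^3+z^3=uz^2+u^2z+u^3$ takes each value at most twice (cf.\ \cite{Nyberg}). Hence $p_\cZ(u)\le2/M$, and $\cE(\cZ)\le2^{m-n}+2^{1-m}$. Corollary \ref{crl:key} with $w=1$ and Lemma \ref{lmm:count} give
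\begin{equation}
\Delta(\cL\cup\{f\})\ge\tfrac1{12}\big(\min\{m/2,\,n-m\}-3\big).
\end{equation}
No hash function has an error larger than $\min\{m,n-m\}$, so this example is extremal up to constants.

\subsection{Three explicit functions}
Let $n=3k$, $q=2^k$ and $\cZ=\mathbb F_q^3$. Take the line $h(a,b,c)=(a,b)$ and the point $f(a,b,c)=(c,ac+b)$, a standard pair in the theory of common information \cite{CMRSV}. Then $I(f(Z);h(Z))=k$, and $q\,\sC[1]$ is the incidence matrix of points and nonvertical lines. Each of the $q^2$ lines has $q$ points, and two lines share at most one point. Therefore $\|\sC[1]\|_4^4\le q^{-4}q^2(q^2+q^2)=2$, and
\begin{equation}
\Delta(\{\id,f,h\})\ge(k-1)/12 .
\end{equation}

\subsection{A function for which the correspondence must be changed}
Let $n=2m-1$ and $f(b,z_0,z_1)=(b,z_b)$, where $b$ is a bit and $z_0,z_1\in\{0,1\}^{m-1}$. The two values of $b$ give two linear pieces, so $\Delta(\cL\cup\{f\})\le1$ by Theorem \ref{thm:main}.

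The procedure $T$ does much worse. Let $e=(1,0,0)$, and consider the PA inputs $E=f(Z)$ and $E=f(Z+e)$. Their indices $R^{\PA,f}$ are $m$ and $1$. By (\ref{eq:T}), their images under $T$ differ only by the unitary $\ket z\mapsto\ket{z+e}$ on $B_1$, so these images have the same index $R^{\DC,g}$ for every $g$. Hence $T$ has error at least $(m-1)/2$, whatever dual function is chosen for $f$.

\section{Application 2: Limits of phase error correction}

A PEC-based security proof rests on the following implication, which must hold for every attack $\rho$: if the phase variable of the virtual state $T(\rho)$ can be decoded from the syndrome $g$, then $f(Z)$ is secure. This is only one half of an equivalence, but it already restricts $f$. Let $\alpha(f)$ be the largest fraction of $\cZ$ covered by one linear piece of $f$.

\begin{Thm}
\label{thm:pec}
Let $f$ be a hash function, let $1\le r\le m$ be an integer, and let $g$ be any function on $\cZ$ whose fibers have at most $2^{m+s}$ elements. There is a PA input $\rho$ with classical $E$ such that
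\begin{equation}
Q^{\PA,f}(\rho)=1-2^{-r},\qquad
Q^{\DC,g}(T(\rho))\le2^r\sqrt{2^s\cE(\cZ)}\le2^r\sqrt{2^{s+1}\alpha(f)^{1/\kappa}} .
\end{equation}
\end{Thm}

The hypothesis on $g$ holds for every balanced syndrome of length $n-m-s$. Thus $s$ is the number of bits sacrificed in comparison with a dual pair of linear functions. Taking $r=1$, we obtain the following.

\begin{Crl}
\label{crl:pec}
Let $f$ and $g$ be as above. Suppose that, for every PA input $\rho$, the bound $Q^{\DC,g}(T(\rho))\le\varepsilon$ implies $Q^{\PA,f}(\rho)<1/2$. Then $\alpha(f)\ge(2^{-s-3}\varepsilon^2)^\kappa$.
\end{Crl}

\begin{proof}[Proof of Theorem \ref{thm:pec}]
Let $W\subset\mathbb F_2^m$ be a subspace of dimension $r$, and let Eve learn $y\cdot f(Z)$ for all $y\in W$. She then knows exactly $r$ bits of the key, and (\ref{eq:uniform}) gives $Q^{\PA,f}=1-2^{-r}$.

By (\ref{eq:T}), the state of $B_1$ given $x$ is the uniform mixture, over $y\in W$, of the unit vectors
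\[
\ket{\phi_{y,x}}=N^{-1/2}\sum_z(-1)^{y\cdot f(z)+x\cdot z}\ket z .
\]
Their inner products are $\braket{\phi_{y,x}|\phi_{y',x'}}=d_{y+y'}(x+x')$, where $d_y(\xi):=\Ex_z(-1)^{y\cdot f(z)+\xi\cdot z}$. Note that $d_0(\xi)=0$ for $\xi\ne0$.

The decoder applies the square-root measurement for those vectors whose $x$ has the announced syndrome. We use the estimate of Hausladen et al.\ \cite{HJSWW}. If $G$ is the Gram matrix, the $i$th vector is identified with probability
\[
\big((\sqrt G)_{ii}\big)^2\ge2(\sqrt G)_{ii}-1\ge1-\sum_{j\ne i}|G_{ij}|^2,
\]
because $\sqrt G\ge(3G-G^2)/2$. With $q(\xi):=\Pr_x[g(x+\xi)=g(x)]$, it follows that
\begin{equation}
Q^{\DC,g}(T(\rho))\le\sum_{y\in W\setminus\{0\}}\sum_\xi q(\xi)\,d_y(\xi)^2 .
\label{eq:pgm}
\end{equation}

Now choose $W$ uniformly at random. A nonzero $y$ lies in $W$ with probability at most $2^{r-m}$. So the average of (\ref{eq:pgm}) is at most $2^r\sum_\xi q(\xi)D(\xi)$, where
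\[
D(\xi):=\Ex_{y\in\mathbb F_2^m}d_y(\xi)^2=\frac1N\sum_up_\cZ(u)(-1)^{u\cdot\xi}.
\]
Parseval's identity gives $\sum_\xi D(\xi)^2=\cE(\cZ)/M$. Also $\sum_\xi q(\xi)^2\le\sum_\xi q(\xi)\le2^{m+s}$. By the Cauchy--Schwarz inequality, the first bound of the theorem holds for some $W$. The second follows from Lemma \ref{lmm:inverse} with $\Omega=\cZ$.
\end{proof}

For the truncated cube of Section \ref{sec:cube}, a standard calculation gives more. If $y\ne0$, then $y\cdot f(z)=\tr(bz^3)$ for some $b\ne0$, where $\tr$ is the field trace. We have
\[
\tr\big(b(z+u)^3+bz^3\big)=\tr\big((bu+b^2u^4)z^2\big)+\tr(bu^3),
\]
which is a balanced function of $z$ except for two values of $u$. Hence $d_y(\xi)^2\le2/N$. By (\ref{eq:pgm}), every balanced syndrome function $g$ of length $\ell$ satisfies
\begin{equation}
Q^{\DC,g}(T(\rho))\le2^{r+1-\ell},\qquad\text{although}\qquad Q^{\PA,f}(\rho)=1-2^{-r}.
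\end{equation}
For this $f$, the implication in Corollary \ref{crl:pec} therefore fails as soon as $\ell\ge2+\log(1/\varepsilon)$.

\section{Summary and outlook}

For balanced hash functions and uniform strings, we showed that the exact equivalence of PA with EC and DC cannot be extended from the linear functions to any other function, apart from relabelings. For the von Neumann indices, the cost of adding a function $f$ is $\lambda(f)$, up to absolute multiplicative and additive constants. These statements concern individual functions. They do not conflict with leftover hashing lemmas for nonlinear families, which bound an average over the family.

Three questions remain. The constant $c_1$ inherits the exponents of two theorems of additive combinatorics, and we have not optimized it. We have not treated correspondences that may match a DC input only with a nonuniform $Z$. Finally, for the one-shot index $Q$, our approximate result assumes the procedure $T$; it would be interesting to have a version for arbitrary correspondences.

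\appendices

\section{Proof of Theorem \ref{thm:exact}}
\label{app:exact}

Relabeling the outputs does not change $Q^{\PA,f}$, so the ``if'' part follows from Lemma \ref{lmm:linear}.

For the converse, write $\gamma_h(\rho):=1-Q^{\PA,h}(\rho)$. By (\ref{eq:uniform}) and Uhlmann's theorem,
\begin{equation}
\gamma_h(\rho)=\max\|\Ex_b\Psi_b\|^2,
\label{eq:uhlmann}
\end{equation}
where the vectors $\Psi_b$ range over purifications of the states $\rho_{h,b}$ with a common purifying space. Indeed, given a purification of $\omega$, we can choose each $\Psi_b$ to have overlap $F(\rho_{h,b},\omega)$ with it. Conversely, given the $\Psi_b$, we can let $\omega$ be the marginal of their normalized average.

\begin{Lmm}
\label{lmm:pur}
Let $\rho$ be a PA input, and let the vectors $\psi_z$ purify the states $\rho_z$ with a common purifying space.
\begin{enumerate}
\item For every hash function $h$ we have $\gamma_h(\rho)\ge\|\Ex_z\psi_z\|^2$. The inequality is strict unless $\psi_z$ is constant on each fiber of $h$.
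\item If $\psi_z$ is constant on each block of a partition $\{K_i\}$ of $\cZ$, then $\gamma_\id(\rho)\ge\sum_i(|K_i|/N)^2$.
\item If $\gamma_f(\rho)=1/M$, then every $h\in\cL$ satisfies $\gamma_h(\rho)\le\Ex_a|f^{-1}(a)+\ker h|/N$.
\end{enumerate}
\end{Lmm}

\begin{proof}
1) List the fiber $h^{-1}(b)$ as $z(b,1),\dots,z(b,l)$. The vector $l^{-1/2}\sum_j\psi_{z(b,j)}\otimes\ket j$ purifies $\rho_{h,b}$. Write it as $\bar\psi_b\otimes\ket++\Psi_b^\perp$, where $\ket+=l^{-1/2}\sum_j\ket j$ and $\bar\psi_b$ is the average of $\psi_z$ over the fiber. Then $\Psi_b^\perp$ is annihilated by $\bra+$, and it vanishes exactly when $\psi_z$ is constant on the fiber. Changing the sign of $\Psi_b^\perp$ is a unitary on the last register, so it gives another purification. With independent random signs in (\ref{eq:uhlmann}), we obtain
\[
\gamma_h(\rho)\ge\|\Ex_z\psi_z\|^2+4^{-m_h}\sum_b\|\Psi_b^\perp\|^2 .
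\]

2) Multiply the vectors of each block by a common random sign, independently for different blocks, and use (\ref{eq:uhlmann}).

3) Take any purifications $\Psi_a$ of the states $\rho_{f,a}$. As a function of the signs $s_a$, the quantity $\|\Ex_as_a\Psi_a\|^2$ has mean $1/M$ and never exceeds $1/M$. It is thus constant, so ${\rm Re}\braket{\Psi_a|\Psi_{a'}}=0$ for $a\ne a'$. The purifications were arbitrary, so $F(\rho_{f,a},\rho_{f,a'})=0$. Hence a measurement on $E$ reveals $f(Z)$.

Let $p(a|b)=\Pr[f(Z)=a\,|\,h(Z)=b]$. Fidelity does not decrease under this measurement. With $\mu$ ranging over distributions, two uses of the Cauchy--Schwarz inequality give
\[
\gamma_h(\rho)\le\max_\mu\Big(\sum_a\sqrt{\mu(a)}\,\Ex_b\sqrt{p(a|b)}\Big)^2
\le\sum_a\Big(\Ex_b\sqrt{p(a|b)}\Big)^2\le\frac1M\sum_a\Pr_b[p(a|b)>0].
\]
The last probability equals $|f^{-1}(a)+\ker h|/N$.
\end{proof}

Suppose now that $\cL\cup\{f\}$ has a dual system with $Q$-error zero. Fix $v\ne0$, let $h\in\cL$ have kernel $\{0,v\}$, and put $S_a=f^{-1}(a)$.

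The PA input $E=f(Z)$ has $\gamma_f=1/M$. Let $\sigma$ be a counterpart of it. Let $\sigma'$ be obtained from $\sigma$ by appending $g_f(X)$ to $B$, and $\sigma''$ by appending both $g_f(X)$ and $g_h(X)$. Let $\rho'$ and $\rho''$ be counterparts of $\sigma'$ and $\sigma''$. Put
\[
\gamma:=p_{\rm guess}(X|B,g_f(X),g_h(X))_\sigma .
\]
Then $\gamma_f(\rho')=1/M$ and $\gamma_h(\rho')=\gamma$. By part 3 of Lemma \ref{lmm:pur},
\begin{equation}
\gamma\le\Ex_a|S_a\cup(S_a+v)|/N .
\label{eq:gup}
\end{equation}

Next, $\gamma_f(\rho'')=\gamma_h(\rho'')=\gamma\le\gamma_\id(\rho'')$, because a further syndrome can only help the decoder. Choose purifications $\psi_z$ that attain $\gamma_\id(\rho'')$ in (\ref{eq:uhlmann}). By part 1, we have $\gamma_\id(\rho'')=\gamma$, and $\psi_z$ is constant on the fibers of $f$ and on those of $h$. It is therefore constant on the classes of the equivalence relation generated by these two partitions. Let $K(a)$ be the class that contains $S_a$. Part 2 gives
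\begin{equation}
\gamma\ge\Ex_a|K(a)|/N .
\label{eq:glow}
\end{equation}

Since $K(a)\supset S_a\cup(S_a+v)$, inequalities (\ref{eq:gup}) and (\ref{eq:glow}) force $K(a)=S_a\cup(S_a+v)$ for every $a$. This set is a union of fibers of $f$, and all fibers have the same size, so $S_a+v$ is a fiber.

As $v$ was arbitrary, every translation permutes the fibers of $f$. The fiber containing $0$ is then invariant under translation by its own elements, so it is a subspace. The other fibers are its cosets. Hence $f$ is a relabeled linear function.\hfill$\square$

\section{Proof of the lower bound in Theorem \ref{thm:main}}
\label{app:lower}

\subsection{Proof of Lemma \ref{lmm:common}}
Let $\sigma$ be a counterpart of the PA input $E=f(Z)$. Define $\sigma'$, $\sigma''$ and their counterparts $\rho'$, $\rho''$ as in Appendix \ref{app:exact}, now for the index $R$. Put $\beta:=H(X|B,g_f(X),g_h(X))_\sigma$.

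We have $R^{\DC,g_f}(\sigma')=R^{\DC,g_f}(\sigma)\ge m-\Delta$, so $H(f(Z)|E)_{\rho'}\le2\Delta$. We also have $R^{\DC,g_h}(\sigma')=\beta$, so $I(h(Z);E)_{\rho'}\le\beta+\Delta$. Since $f(Z)$ is classical,
\[
I(f(Z);h(Z))\le I(f(Z)E;h(Z))_{\rho'}\le I(E;h(Z))_{\rho'}+H(f(Z)|E)_{\rho'}\le\beta+3\Delta .
\]
Finally, $R^{\DC,g_f}(\sigma'')=R^{\DC,g_h}(\sigma'')=\beta\ge R^{\DC,g_\id}(\sigma'')$. Thus $\rho''$ has the required properties.\hfill$\square$

\subsection{Proof of Lemma \ref{lmm:spectral}}
We use three known facts.
\begin{itemize}
\item Triple matrix inequality \cite{Lieb}: for positive definite $A,B,D$,
\[
\Tr e^{\ln A+\ln B-\ln D}\le\int_0^\infty\Tr\big[A(D+s)^{-1}B(D+s)^{-1}\big]\,ds .
\]
\item Lieb's concavity theorem \cite{Lieb}: for every matrix $Y$, the map $A\mapsto\Tr[Y^\dagger A^{1/2}YA^{1/2}]=\|A^{1/4}YA^{1/4}\|_2^2$ is concave on positive matrices.
\item Interpolation of Schatten norms (see e.g.\ \cite{Beigi}): let $\mathsf A(\zeta)$ be a matrix function that is analytic and bounded on the strip $0\le{\rm Re}\,\zeta\le1$. If $\|\mathsf A(\zeta)\|_2\le1$ for ${\rm Re}\,\zeta=0$ and $\|\mathsf A(\zeta)\|_\infty\le1$ for ${\rm Re}\,\zeta=1$, then $\|\mathsf A(\theta)\|_{2/(1-\theta)}\le1$ for $0<\theta<1$.
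\end{itemize}

By continuity we may assume that every $\rho_z$ is positive definite. Inequality (\ref{eq:spectral}) does not depend on the base of the logarithm, and in this proof we use natural logarithms, also in entropies.

\emph{Step 1: From entropies to a trace.} Let $\bar\rho=\Ex_z\rho_z$ and
\[
K_z:=\tfrac58\ln\rho_{f,f(z)}+\tfrac58\ln\rho_{h,h(z)}-\tfrac14\ln\bar\rho .
\]
The Gibbs variational principle gives $\Tr[\rho_zK_z]+H(\rho_z)\le\ln\Tr e^{K_z}$. The average of the left side over $z$ is
\[
-\tfrac58\Ex_aH(\rho_{f,a})-\tfrac58\Ex_bH(\rho_{h,b})+\tfrac14H(\bar\rho)+\Ex_zH(\rho_z)
=\tfrac58\big[I(f(Z);E)+I(h(Z);E)\big]-I(Z;E).
\]
By concavity of the logarithm, it suffices to prove
\begin{equation}
\Ex_z\,w(z)\Tr e^{K_z}\le\|\sC[w]\|_4 .
\label{eq:goal}
\end{equation}

\emph{Step 2: From the trace to Schatten norms.} Let $D=\bar\rho^{1/4}$, with eigenvalues $d_i$. We regard matrices on $E$ as a Hilbert space with inner product $\langle A,B\rangle=\Tr A^\dagger B$. Let $\Phi$ be the operator on this space that multiplies the $(i,j)$ entry, in the eigenbasis of $D$, by
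\[
\sqrt{d_id_j}\int_0^\infty\frac{ds}{(d_i+s)(d_j+s)} .
\]
This number lies in $(0,1]$ because $(d_i+s)(d_j+s)\ge(\sqrt{d_id_j}+s)^2$. Thus $\|\Phi\|_\infty\le1$. Put
\[
A_a:=\bar\rho^{-1/16}\rho_{f,a}^{5/8}\bar\rho^{-1/16},\qquad B_b:=\bar\rho^{-1/16}\rho_{h,b}^{5/8}\bar\rho^{-1/16}.
\]
The triple matrix inequality reads $\Tr e^{K_z}\le\langle A_{f(z)},\Phi B_{h(z)}\rangle$.

Let $\mathsf A$ be the matrix whose columns are the vectors $2^{-m/2}A_a$, and $\mathsf B$ the matrix whose columns are the vectors $2^{-m_h/2}B_b$. H\"older's inequality with $\frac14+\frac38+\frac38=1$ gives
\begin{equation}
\Ex_z\,w(z)\Tr e^{K_z}\le\sum_{a,b}\sC[w]_{ab}\,(\mathsf A^\dagger\Phi\mathsf B)_{ab}\le\|\sC[w]\|_4\,\|\mathsf A\|_{8/3}\,\|\mathsf B\|_{8/3}.
\label{eq:holder}
\end{equation}

\emph{Step 3: Interpolation.} Let $\mathsf A(\zeta)$ have the columns
\[
2^{-m/2}\,\bar\rho^{-\zeta/4}\rho_{f,a}^{(1+\zeta)/2}\bar\rho^{-\zeta/4}.
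\]
It is analytic and bounded on the strip, and $\mathsf A(1/4)=\mathsf A$. For ${\rm Re}\,\zeta=0$, imaginary powers are unitary, so $\|\mathsf A(\zeta)\|_2^2=\Ex_a\Tr\rho_{f,a}=1$.

For ${\rm Re}\,\zeta=1$, take any matrix $Y$ on $E$ and put $Y'=\bar\rho^{-\zeta/4}Y^\dagger\bar\rho^{-\zeta/4}$. Since $\|\rho_{f,a}^{\zeta/2}\|_2=1$, the Cauchy--Schwarz inequality and Lieb's concavity theorem give
\[
\|\mathsf A(\zeta)^\dagger Y\|^2
=\Ex_a\Big|\Tr\big[\rho_{f,a}^{1/4}Y'\rho_{f,a}^{1/4}\,\rho_{f,a}^{\zeta/2}\big]\Big|^2
\le\Ex_a\|\rho_{f,a}^{1/4}Y'\rho_{f,a}^{1/4}\|_2^2
\le\|\bar\rho^{1/4}Y'\bar\rho^{1/4}\|_2^2=\|Y\|_2^2 .
\]
Hence $\|\mathsf A(\zeta)\|_\infty\le1$ on this line. Interpolation at $\theta=1/4$ gives $\|\mathsf A\|_{8/3}\le1$. The same argument applies to $\mathsf B$, and (\ref{eq:holder}) yields (\ref{eq:goal}).\hfill$\square$

\subsection{Proof of Lemma \ref{lmm:count}}
We have $I(f(Z);h(Z))\ge m+(n-t)-n=m-t$.

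Let $V=\ker h$ and $\tau=2^t$. Let $\nu(v,v')$ be the number of pairs $(z,z')$ such that $z,z',z+v,z'+v'\in\Omega$, $f(z)=f(z')$, and $f(z+v)=f(z'+v')$. Expanding $\Tr(\sC\sC^T)^2$ gives
\[
\|\sC[1_\Omega]\|_4^4=\frac1{(L\tau)^2}\sum_{v,v'\in V}\nu(v,v').
\]
A nonzero vector lies in $V$ with probability at most $\tau/N$. Two distinct nonzero vectors both lie in $V$ with probability at most $(\tau/N)^2$. Direct counting shows that
\[
\nu(0,0)\le NL,\quad\ \sum_v\nu(v,0)=\sum_v\nu(0,v)\le NL^2,\quad\
\sum_v\nu(v,v)=N^2L\,\cE(\Omega),\quad\ \sum_{v,v'}\nu(v,v')\le(NL)^2 .
\]
The third relation holds because the sum counts ordered pairs of collisions with the same difference $u$, and there are $Np_\Omega(u)$ collisions with difference $u$. Therefore
\[
\Ex_h\|\sC[1_\Omega]\|_4^4\le\frac M{\tau^2}+\frac2\tau+\frac M\tau\cE(\Omega)+1
=\frac M\tau\Big(\cE(\Omega)+\frac1\tau+\frac2M+\frac\tau M\Big).
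\]
For $m\ge1$ and $t=\lfloor m/2\rfloor$, the last three terms add up to at most $(2\sqrt2+1)2^{-m/2}\le2^{2-m/2}$.\hfill$\square$

\subsection{Proof of Lemma \ref{lmm:inverse}}
We use two theorems about a nonempty set $S\subset\mathbb F_2^n$ and a number $K\ge2$. All constants hidden in $O(1)$ are absolute.
\begin{itemize}
\item Balog--Szemer\'edi--Gowers theorem (see \cite{TV}, Section 2.5): if $s_1+s_2=s_3+s_4$ has at least $|S|^3/K$ solutions in $S$, then some $S'\subset S$ satisfies $|S'|\ge K^{-O(1)}|S|$ and $|S'+S'|\le K^{O(1)}|S'|$.
\item Polynomial Freiman--Ruzsa theorem (\cite{GGMT}, Theorem 1.2): if $|S+S|\le K|S|$, then $S$ is covered by at most $2K^{12}$ cosets of a subspace of size at most $|S|$.
\end{itemize}

We may assume $\Omega\ne\emptyset$. Write $p=p_\Omega$ and $K=2/\cE(\Omega)\ge2$. For a function $\phi$ on $\cZ$, put $\widehat\phi(\xi)=\sum_u\phi(u)(-1)^{u\cdot\xi}$. Then
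\[
\widehat p(\xi)=\frac1N\sum_a\big|\widehat{1_{\Omega\cap f^{-1}(a)}}(\xi)\big|^2\in[0,L],\qquad\Ex_\xi\,\widehat p(\xi)=p(0)\le1 .
\]

Let $S=\{u:p(u)\ge1/K\}$. Since $\sum_up(u)\le L$, the vectors outside $S$ contribute at most $L/K$ to $\sum_up(u)^2=2L/K$. Hence $\sum_{u\in S}p(u)\ge L/K$, and $L/K\le|S|\le KL$. By Parseval's identity and H\"older's inequality,
\[
\frac LK\le\Ex_\xi\,\widehat p(\xi)\widehat{1_S}(\xi)
\le\big(\Ex_\xi\,\widehat p(\xi)^{4/3}\big)^{3/4}\big(\Ex_\xi\widehat{1_S}(\xi)^4\big)^{1/4}
\le L^{1/4}\big(\Ex_\xi\widehat{1_S}(\xi)^4\big)^{1/4}.
\]
The last average is the number of solutions of $s_1+s_2=s_3+s_4$ in $S$. This number is therefore at least $L^3/K^4\ge|S|^3/K^7$.

The two theorems now give a set $S'\subset S$ with $|S'|\ge K^{-O(1)}L$ that is covered by $K^{O(1)}$ cosets of a subspace $V_0$ with $|V_0|\le KL$. Choose a subspace $V$ of size exactly $L$ that either contains $V_0$ or has index at most $K$ in $V_0$. Then $K^{O(1)}$ cosets of $V$ cover $S'$. Thus the sum of $p$ over some coset $V+u_0$ is at least $K^{-O(1)}L$. That sum equals $M^{-1}\sum_{\xi\in V^\perp}\widehat p(\xi)(-1)^{u_0\cdot\xi}$, which is largest for $u_0=0$ because $\widehat p\ge0$. Hence
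\begin{equation}
\sum_{u\in V}p(u)\ge K^{-O(1)}L .
\label{eq:massV}
\end{equation}

Let $h_0\in\cL$ have kernel $V$, so that it has $m$ output bits. Put $n_{ab}=|\Omega\cap f^{-1}(a)\cap h_0^{-1}(b)|$. Then $\sum_{a,b}n_{ab}^2=N\sum_{u\in V}p(u)$. The matrix $|f^{-1}(a)\cap h_0^{-1}(b)|/L$ is doubly stochastic. By Birkhoff's theorem, there is a random permutation $\pi$ with $\Pr[\pi(b)=a]\ge n_{ab}/L$ for all $a,b$. The expected size of the linear piece $\{z\in\Omega:f(z)=\pi(h_0(z))\}$ is at least $\sum_{a,b}n_{ab}^2/L$. By (\ref{eq:massV}), this is at least $K^{-O(1)}N$.\hfill$\square$

\subsection{Completion of the proof}
We may assume $m\ge1$, since otherwise $\lambda(f)=0$.

\emph{A partition.} Starting from $\cZ$, repeatedly remove a largest linear piece of the remaining set. Singletons are linear pieces, so this yields a partition of $\cZ$ whose pieces have nonincreasing sizes. For $0\le j\le m$, let $\Omega_j$ be the union of the pieces of size at most $2^{-j}N$. If $\Omega_j$ is nonempty, it is the remaining set at some stage, and it contains no linear piece larger than $2^{-j}N$. Lemma \ref{lmm:inverse} gives
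\begin{equation}
\cE(\Omega_j)\le2^{1-j/\kappa}.
\label{eq:layers}
\end{equation}

Let $J(z)$ be the largest $j\le m$ with $z\in\Omega_j$. Keep the pieces outside $\Omega_m$. Such a piece $P$ satisfies $\log(N/|P|)\le J(z)+1$ for all $z\in P$. Partition $\Omega_m$ anew into at most $M$ linear pieces, using the level sets of $f+h_0$ for a fixed $h_0\in\cL$ with $m$ output bits. If $\delta=|\Omega_m|/N$, these pieces contribute at most $\delta m+\delta\log(1/\delta)\le\delta m+1$ to the entropy. Since $J=m$ on $\Omega_m$,
\begin{equation}
\lambda(f)\le\Ex_zJ(z)+2 .
\label{eq:lambdaJ}
\end{equation}

\emph{A weight.} Put
\[
w:=\sum_{j=0}^m2^{j/(8\kappa)}1_{\Omega_j},\qquad\text{so that}\qquad\log w(z)\ge\frac{J(z)}{8\kappa}.
\]
Let $h$ be random as in Lemma \ref{lmm:count}. Since $j\le m$ and $\kappa\ge2$, that lemma and (\ref{eq:layers}) give
\[
\Ex_h\|\sC[1_{\Omega_j}]\|_4^4\le6\cdot2^{m-t}\,2^{-j/\kappa}.
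\]
The matrix $\sC[w]$ is linear in $w$. By the triangle inequality for the norm $(\Ex_h\|\cdot\|_4^4)^{1/4}$,
\[
\big(\Ex_h\|\sC[w]\|_4^4\big)^{1/4}\le(6\cdot2^{m-t})^{1/4}\,\Gamma,\qquad\Gamma:=\sum_{j\ge0}2^{-j/(8\kappa)}<\infty .
\]
Fix an $h$ with $\|\sC[w]\|_4^4\le6\Gamma^42^{m-t}$. Corollary \ref{crl:key}, the bound $I(f(Z);h(Z))\ge m-t$, and (\ref{eq:lambdaJ}) yield
\[
12\,\Delta(\{\id,f,h\})\ge\frac{\lambda(f)-2}{2\kappa}-\log(6\Gamma^4).
\]
A dual system for $\cL\cup\{f\}$ restricts to one for $\{\id,f,h\}$ with no larger error. This proves the lower bound, with $c_1=1/(24\kappa)$.\hfill$\square$

\section{Proof of the upper bound in Theorem \ref{thm:main}}
\label{app:upper}

\subsection{The second identity of Lemma \ref{lmm:linear}}
Let $\sigma=T(\rho)$ and $g=h^\perp$. Each vector $\ket{\psi_x}$ in (\ref{eq:T}) purifies $\rho_E$, so $H(B|X)_\sigma=H(E)_\rho$. Averaging $\ket{\psi_x}\bra{\psi_x}$ over a coset of $\ker g$ has the effect of measuring $h(z)$ on $B_1$. The resulting branches are pure on $BE$ and orthogonal on $B$, so $H(B|g(X))_\sigma=H(h(Z)E)_\rho$. Therefore
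\[
H(X|B,g(X))=H(X|g(X))+H(B|X)-H(B|g(X))=m_h-H(h(Z)|E).
\]
If instead $\rho=T(\sigma)$, the same argument gives $H(Z|E,h(Z))=n-m_h-H(g(X)|B)$. For a constant hash function it gives $H(Z|E)=n-H(X|B)$. Subtracting these two relations proves the identity.

\subsection{Changing the distribution of $Z$}
\begin{Lmm}
\label{lmm:change}
Let $T(\sigma)=\Ex_z\ket z\bra z\otimes\tau_z$. For a distribution $\mu$ on $\cZ$, put $\rho^\mu=\sum_z\mu(z)\ket z\bra z\otimes\tau_z$. Then every $h\in\cL$ satisfies
\[
\big|R^{\PA,h}(\rho^\mu)-R^{\PA,h}(T(\sigma))\big|\le n-H(\mu).
\]
\end{Lmm}
\begin{proof}
By (\ref{eq:T}), we have $\tau_z=U_z\tau_0U_z^\dagger$ for a unitary representation $U$ of $\cZ$. Let $S$ be a coset of a subspace $V$, and let $\nu$ be a distribution on $S$. Write $\tau_S$ and $\tau_\nu$ for the uniform average and the $\nu$-average of $\tau_z$ over $S$. The state $\tau_S$ commutes with $U_v$ for $v\in V$, so $\Tr[\tau_z\log\tau_S]$ is the same for all $z\in S$. Hence $H(\tau_S)-H(\tau_\nu)$ equals the relative entropy of $\tau_\nu$ with respect to $\tau_S$. By data processing,
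\begin{equation}
0\le H(\tau_S)-H(\tau_\nu)\le\log|S|-H(\nu).
\label{eq:coset}
\end{equation}

Let $S_b=h^{-1}(b)$, and let $\mu_b$ be $\mu$ conditioned on $S_b$. The states $\tau_{S_b}$ all have the same entropy. The difference of the two indices is therefore
\[
\Big[m_h-H(h(Z))_\mu+\sum_b\mu(S_b)\big(H(\tau_{S_b})-H(\tau_{\mu_b})\big)\Big]-\Big[H(\tau_\cZ)-H(\tau_\mu)\Big].
\]
By (\ref{eq:coset}) and the chain rule, both brackets lie in $[0,\,n-H(\mu)]$.
\end{proof}

\subsection{Construction of the dual system}
Let $\{P_i\}$ attain $\lambda(f)$, with $f=\pi_i\circ h_i$ on $P_i$. Put $q_i=|P_i|/N$, and let $i(z)$ be the index of the piece that contains $z$. For $h\in\cL\cup\{f\}$, define $h_{(i)}=h$ if $h\in\cL$, and $h_{(i)}=h_i$ otherwise. Thus $h$ is a relabeling of the linear function $h_{(i)}$ on $P_i$.

Let $X=(Y,X')$, where $Y$ has distribution $q$ and $X'$ is independent of $Y$ and uniform on $\cZ$. Let $\cD$ consist of all DC inputs with this distribution of $X$, and put
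\[
g_h(i,x'):=\big(i,\ h_{(i)}^\perp(x')\big).
\]

\emph{From PA to DC.} Given a PA input $\rho$, let $\rho^i$ be $\rho$ conditioned on $Z\in P_i$. Put $\sigma=\sum_iq_i\ket i\bra i_Y\otimes T(\rho^i)$, which lies in $\cD$. By Lemma \ref{lmm:linear},
\[
R^{\DC,g_h}(\sigma)=\sum_iq_iR^{\PA,h_{(i)}}(\rho^i)=m_h-H(h(Z)|E,i(Z)).
\]
This differs from $R^{\PA,h}(\rho)$ by $I(h(Z);i(Z)|E)$, which lies between $0$ and $H(q)=\lambda(f)$.

\emph{From DC to PA.} Given $\sigma\in\cD$, let $\sigma^i_{X'B}$ be $\sigma$ conditioned on $Y=i$, and write $T(\sigma^i)=\Ex_z\ket z\bra z\otimes\tau^i_z$. Define a PA input by
\[
\rho_z:=\ket{i(z)}\bra{i(z)}\otimes\tau_z^{i(z)}.
\]
Eve knows $i(Z)$, and given the value $i$, the string $Z$ is uniform on $P_i$. Hence, using Lemma \ref{lmm:linear} for the second identity,
\[
R^{\PA,h}(\rho)=\sum_iq_iR^{\PA,h_{(i)}}\big(\Ex_{z\in P_i}\ket z\bra z\otimes\tau_z^i\big),\qquad
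R^{\DC,g_h}(\sigma)=\sum_iq_iR^{\PA,h_{(i)}}\big(T(\sigma^i)\big).
\]
By Lemma \ref{lmm:change}, these differ by at most $\sum_iq_i\log(1/q_i)=\lambda(f)$.

The dual system thus has $R$-error at most $\lambda(f)$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{Renner} R.~Renner, ``Security of quantum key distribution,'' Ph.D. dissertation, ETH Z\"urich, 2005.

\bibitem{Tsurumaru} T.~Tsurumaru, ``Equivalence of three classical algorithms with quantum side information: Privacy amplification, error correction, and data compression,'' arXiv:2009.08823.

\bibitem{Renes18} J.~M. Renes, ``Duality of channels and codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, pp. 577--592, 2018.

\bibitem{SP} P.~W. Shor and J.~Preskill, ``Simple proof of security of the BB84 quantum key distribution protocol,'' \emph{Phys. Rev. Lett.}, vol.~85, pp. 441--444, 2000.

\bibitem{Koashi} M.~Koashi, ``Complementarity, distillable secret key, and distillable entanglement,'' arXiv:0704.3661, 2007.

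\bibitem{RB} J.~M. Renes and J.-C. Boileau, ``Physical underpinnings of privacy,'' \emph{Phys. Rev. A}, vol.~78, 032335, 2008.

\bibitem{Renes11} J.~M. Renes, ``Duality of privacy amplification against quantum adversaries and data compression with quantum side information,'' \emph{Proc. R. Soc. A}, vol.~467, pp. 1604--1623, 2011.

\bibitem{GBT} M.~M. Goodarzi, Y.~Bao, and M.~Tomamichel, ``Sharp data-processing region for quantum conditional R\'enyi entropies,'' arXiv:2609.31350, 2026.

\bibitem{GK} P.~G\'acs and J.~K\"orner, ``Common information is far less than mutual information,'' \emph{Probl. Control Inf. Theory}, vol.~2, pp. 149--162, 1973.

\bibitem{CMRSV} A.~Chernov, An.~Muchnik, A.~Romashchenko, A.~Shen, and N.~Vereshchagin, ``Upper semi-lattice of binary strings with the relation `$x$ is simple conditional to $y$','' \emph{Theoret. Comput. Sci.}, vol.~271, pp. 69--95, 2002.

\bibitem{MR} R.~Matveev and A.~Romashchenko, ``Beyond mutual information: Extension profiles and shape functions of random variable pairs,'' arXiv:2606.23849, 2026.

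\bibitem{Lieb} E.~H. Lieb, ``Convex trace functions and the Wigner--Yanase--Dyson conjecture,'' \emph{Adv. Math.}, vol.~11, pp. 267--288, 1973.

\bibitem{LR} E.~H. Lieb and M.~B. Ruskai, ``Proof of the strong subadditivity of quantum-mechanical entropy,'' \emph{J. Math. Phys.}, vol.~14, pp. 1938--1941, 1973.

\bibitem{GGMT} W.~T. Gowers, B.~Green, F.~Manners, and T.~Tao, ``On a conjecture of Marton,'' \emph{Ann. of Math.}, vol.~201, 2025; arXiv:2311.05762.

\bibitem{Sam} A.~Samorodnitsky, ``Low-degree tests at large distances,'' in \emph{Proc. 39th ACM STOC}, 2007, pp. 506--515.

\bibitem{KRS} R.~K\"onig, R.~Renner, and C.~Schaffner, ``The operational meaning of min- and max-entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~9, pp. 4337--4347, 2009.

\bibitem{DW} I.~Devetak and A.~Winter, ``Classical data compression with quantum side information,'' \emph{Phys. Rev. A}, vol.~68, 042301, 2003.

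\bibitem{Nyberg} K.~Nyberg, ``Differentially uniform mappings for cryptography,'' in \emph{EUROCRYPT '93}, LNCS 765, 1994, pp. 55--64.

\bibitem{HJSWW} P.~Hausladen, R.~Jozsa, B.~Schumacher, M.~Westmoreland, and W.~K. Wootters, ``Classical information capacity of a quantum channel,'' \emph{Phys. Rev. A}, vol.~54, pp. 1869--1876, 1996.

\bibitem{Beigi} S.~Beigi, ``Sandwiched R\'enyi divergence satisfies data processing inequality,'' \emph{J. Math. Phys.}, vol.~54, 122202, 2013.

\bibitem{TV} T.~Tao and V.~Vu, \emph{Additive Combinatorics}. Cambridge University Press, 2006.

\end{thebibliography}
\end{document}
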